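# Truthful Peer Selection for Participatory Sensing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Logarithmic Peer Truth Serum pays a sensor by comparing how often its report occurs among nearby peers and among reference sensors. Its guarantees assume that all peers share one local state. We ask which ways of selecting peers keep it truthful when the measured phenomenon is an arbitrary stationary field on a lattice. We give an exact answer in the limit of many sensors, for three or more measurement levels, and for rules that draw a bounded window from a finite list, independently of the data. With a global reference, the mechanism is truthful if and only if the rule is *balanced*, meaning that each sensor occupies a typical position in its window. A randomly shifted grid therefore works. Nearest neighbors beyond the sensor's own site do not, and no other continuous score of the two histograms can repair them unless it ignores the report. With bounded reference windows, shaped differently from the peer windows, the mechanism is truthful if and only if both rules are balanced and the peer window is a *less noisy* channel for location than the reference window. For a pair of convex windows in the plane, of different areas and at arbitrarily fine resolution, this leaves only parallelograms.

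**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics; Theory

**Keywords:** Mechanism Design; Peer Prediction; Participatory Sensing

## 1. INTRODUCTION

A center that buys air quality readings from privately owned sensors can rarely verify them. It can, however, compare a reading with others taken nearby. The *Logarithmic Peer Truth Serum* (logarithmic PTS) of Radanovic and Faltings [17] pays the logarithm of the ratio between the local and the global frequency of the reported value. It needs no knowledge of the sensors' beliefs and asks only for measurements. In a large network it makes honesty an equilibrium that pays at least as much as collusion on a common misreporting function.

These guarantees rest on a model in which close sensors have exactly the same local state. A real concentration changes from street to street, so a sensor's peers observe something similar to what it observes, but not the same thing. The choice of peers then becomes part of the mechanism. That choice is left open in [17], where the closest sensors are suggested and used in simulation.

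We ask which selection rules preserve truthfulness if sensors believe only that the phenomenon is statistically the same everywhere. As in [17], we neglect sampling noise. We model the area as a lattice and let the center draw each window from a finite list, independently of the data. With at least three measurement levels, we obtain the following.

- **Global reference.** The mechanism is incentive compatible if and only if the sensor's position in its peer window is distributed like that of a random peer. We call such a rule *balanced*. No fixed window other than the sensor's own site is balanced (Theorem 3).
- **Other scores.** Under an unbalanced rule, every incentive compatible continuous payment based on the report and the local and global histograms ignores the report (Theorem 4).
- **Bounded reference windows.** Suppose the peer and reference rules have no shape in common. Then the mechanism is incentive compatible if and only if both are balanced and they are ordered by the *less noisy* relation of information theory (Theorem 3).
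- **Collusion.** Whenever these conditions hold, no common location-independent strategy pays more than honesty (Theorem 2). With a global reference, three randomly shifted square grids make honesty strictly optimal in every stochastically relevant planar field (Proposition 1).
- **Shapes.** For one peer box and one different reference box, each side of the first must divide the corresponding side of the second. For one pair of planar convex windows of different areas, truthfulness at arbitrarily fine resolution forces both to be parallelograms (Proposition 2 and Theorem 5).

The failure of nearest neighbors does not require an unusual field. In Section 5.3 they reward exaggeration in a field with positive, exponentially decaying correlations.

## 2. RELATED WORK

Peer prediction [15] and the Bayesian Truth Serum [16] elicit unverifiable signals, using respectively a known prior and additional forecasts. The Peer Truth Serum was applied to sensing in [5]. Its logarithmic version [17] is our starting point and the closest work.

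Multi-task mechanisms [4, 18, 20] learn the needed statistics from other tasks. Kong and Schoenebeck [11] explain their resistance to collusion through the data processing inequality, and our Theorem 2 is an argument of that kind. Later work studies how few samples suffice [10, 1]. In these models a task is a given unit and peers are agents who share it. In our setting the center has to cut the tasks out of a spatial field.

Three papers come nearer to that issue. Goel and Faltings [7] extend the logarithmic PTS to personal data, using correlations between attributes to find peers. Richardson and Faltings [19] use random partitions of the space of *reports* to handle continuous values. Chen, Feng and Yu [3] compare a friend with a non-friend, and prove truthfulness for binary Ising models under a condition on the degree and the couplings. We know of no earlier characterization of truthful spatial selection rules, or of a guarantee for non-binary signals that covers all stationary fields.

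Several of our tools are borrowed. The idea that the origin is a typical point of a mass distribution comes from the theory of mass transport [13], and Lemma 1 is an elementary instance of it. Hore and Barber [9] recenter a local window at random for a similar purpose in conformal prediction. The less noisy order is due to Körner and Marton [12], and its $\chi^2$ form is due to Makur and Polyanskiy [14]. Our use of three squares recalls the theorem of Berenstein and Taylor [2]. Dissections of convex bodies into translates were studied by Groemer [8]; we need signed dissections and give a direct proof.

## 3. PRELIMINARIES

Sensors are spread evenly over the *sites* $t\in\mathbb Z^d$, with $d=2$ for a city. A measurement takes one of $n\ge2$ levels $x,y,\dots$. A *field* is a random family $p=(p_t)$ of distributions on the levels with the following properties.

- The law of $p$ is invariant under translations.
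- All probabilities $p_t(x)$ are bounded below by a positive constant.
- Given $p$, measurements are independent, and a sensor at $t$ measures $x$ with probability $p_t(x)$.

A sensor's belief is any field. Beliefs may differ between sensors and are unknown to the center. By stationarity, we may place the sensor under consideration at the origin.

Let $\Gamma$ be the $\sigma$-field of translation invariant events. By the ergodic theorem, the histogram of measurements over a growing box converges to the *global histogram* $q=E[p_0\mid\Gamma]$. A field is *stochastically relevant* if, for all $x\ne y$, the ratios $p_0(x)/q(x)$ and $p_0(y)/q(y)$ differ with positive probability. The model of [17] corresponds to $p$ being constant on each neighborhood.

**Windows.** A *window* is a finitely supported probability vector $k$ on $\mathbb Z^d$, which gives the weight of each site relative to the sensor. For a function $u$ on sites, write

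$$ku(t)=\sum_a k(a)u(t+a),\qquad ku=ku(0).$$

Windows that are translates of each other have the same *shape*. We fix one representative $\kappa$ of each shape. The windows of that shape are then $\kappa_b=\kappa(b+\cdot)$ for $b\in\mathbb Z^d$, where $\kappa_b$ puts the sensor at position $b$ of $\kappa$. Note that $\kappa_bu(t)=\kappa u(t-b)$.

A *rule* is a probability distribution on finitely many windows. The window is drawn independently of the field and the measurements, and is not disclosed before the reports are in. Taking the closest sensors is a rule with a single window.

**Score.** As in [17], we work in the limit of many sensors, where histograms equal their expectations given the field. Under honest reporting the local histogram is $\mathbf x_{local}=kp$, with $k$ drawn from a *peer rule* $\pi$. We consider two kinds of reference.

- With a *global reference*, $\mathbf x_{ref}=q$.
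- With a *windowed reference*, $\mathbf x_{ref}=k'p$, with $k'$ drawn from a *reference rule* $\rho$. We assume throughout that $\pi$ and $\rho$ have no shape in common. This holds, for example, when reference windows are larger than peer windows.

A report $y$ receives

$$score(y)=\log\frac{\mathbf x_{local}(y)}{\mathbf x_{ref}(y)}.$$

Following [17], a value that nobody else reports scores $0$. The mechanism is *incentive compatible* if, in every field and for all $x,y$, with the other sensors honest,

$$G(x,y):=E\big[p_0(x)\,(score(x)-score(y))\big]\ge0 .$$

Up to the positive factor $E[p_0(x)]$, this is what a sensor that measured $x$ expects to lose by reporting $y$.

A *strategy* $\theta$ reports $y$ with probability $\theta(y|x)$ after measuring $x$. It is *heuristic* if $\theta(y|x)$ does not depend on $x$. As in [17], we exclude collusion that depends on location. Location is a free shared signal, and such signals are a general obstacle for peer prediction [6].

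## 4. BALANCED AND LESS NOISY RULES

Call a rule $\pi$ **balanced** if

$$\pi(\kappa_b)=\lambda_\kappa\,\kappa(b)\quad\text{for all }\kappa,b,$$

where $\lambda_\kappa$ is the total probability of the shape $\kappa$. In words, the center draws a shape and places the sensor in it according to the shape's own weights. For example, it can shift a grid of squares by a uniformly random offset and let the sensors in each square be peers. A rule with a single window is balanced only if that window is the sensor's own site.

Under a balanced rule, a sensor is interchangeable with its peers.

**Lemma 1.** *Let $\pi$ be balanced and $k\sim\pi$. Let $u,v$ be jointly stationary and bounded between positive constants. Then*

$$E[u(0)\log kv]=\sum_\kappa\lambda_\kappa E[\kappa u\,\log\kappa v].$$

**Proof.** By stationarity,

$$\sum_b\kappa(b)E[u(0)\log\kappa v(-b)]=\sum_b\kappa(b)E[u(b)\log\kappa v(0)]=E[\kappa u\log\kappa v].$$

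Multiply by $\lambda_\kappa$ and sum over shapes. □

A balanced rule is also a communication channel. Its input is a site $c$, and its output is the window that the site receives, namely $(\kappa,t)$ with probability $\lambda_\kappa\kappa(c-t)$. Let $u,v\ge0$ have the same finite support, and let $f$ be supported in that set. Define

$$D_\pi(u\|v)=\sum_\kappa\lambda_\kappa\sum_t\kappa u(t)\log\frac{\kappa u(t)}{\kappa v(t)},\qquad Q_\pi(f,u)=\sum_\kappa\lambda_\kappa\sum_t\frac{\kappa f(t)^2}{\kappa u(t)},$$

omitting terms with $\kappa u(t)=0$. For probability vectors, $D_\pi$ is the KL divergence between the two output distributions.

For balanced rules, we say that $\pi$ is **less noisy** than $\rho$ if $D_\pi(u\|v)\ge D_\rho(u\|v)$ for all such $u,v$. Rescaling $u$ or $v$ does not affect this inequality, so this is the order of [12] on finitely supported inputs. We include a short proof of the criterion of [14].

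**Lemma 2.** *The rule $\pi$ is less noisy than $\rho$ if and only if $Q_\pi(f,u)\ge Q_\rho(f,u)$ for all $f,u$.*

**Proof.** Put $f=u-v$. Taylor's formula, applied to each term, gives

$$D_\pi(u\|v)=\sum_t f(t)+\int_0^1(1-\tau)\,Q_\pi(f,v+\tau f)\,d\tau ,$$

and likewise for $\rho$. This proves sufficiency. For necessity, replace $f$ by $\delta f$, divide the difference of the two formulas by $\delta^2$, and let $\delta\to0$. □

For example, suppose each rule has a single shape, and the reference shape is an average of translates of the peer shape. Then the log-sum inequality shows that $\pi$ is less noisy than $\rho$. This covers nested grids.

## 5. BALANCED PEER TRUTH SERUM

The **Balanced Peer Truth Serum** is the logarithmic PTS with the following selection of sensors.

- Peers are chosen by a balanced rule $\pi$.
- The reference is either global, or chosen by a balanced rule $\rho$ such that $\pi$ is less noisy than $\rho$.

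We first show that this mechanism retains the incentive properties of [17] in every field. We then show that, with three or more levels, no other selection does.

### 5.1 Truthful Reporting

All the positive results follow from one inequality. Call $u$ an *intensity* if $u(t)=\sum_x c_x\,p_t(x)$ for constants $c_x\ge0$ that are not all zero. Examples are $p(x)$, the constant $1$, and the frequency of a report used under a common strategy.

Put $\bar u=E[u(0)\mid\Gamma]$. A report whose frequency is $u$ scores $L(u)=\log(ku/\bar u)$ with a global reference, and $L(u)=\log(ku/k'u)$ with a windowed one. In both cases $L(1)=0$. The inequality says that a sensor does best with a report that is distributed in space like its own measurement.

**Theorem 1.** *In the Balanced Peer Truth Serum, for every field and all intensities $u,v$,*

$$E[u(0)L(u)]\ \ge\ E[u(0)L(v)].\tag{1}$$

*In particular, the mechanism is incentive compatible for every $n\ge2$.*

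**Proof.** Consider first a global reference. Put $\alpha_\kappa=\kappa u/\bar u$ and $\beta_\kappa=\kappa v/\bar v$. Both have conditional mean $1$ given $\Gamma$. Since $\log(\bar u/\bar v)$ is $\Gamma$-measurable, we have $E[u(0)\log(\bar u/\bar v)]=E[\kappa u\log(\bar u/\bar v)]$. By Lemma 1, the left side of (1) minus the right side is therefore

$$\sum_\kappa\lambda_\kappa\,E\Big[\bar u\Big(\alpha_\kappa\log\frac{\alpha_\kappa}{\beta_\kappa}-\alpha_\kappa+\beta_\kappa\Big)\Big].\tag{2}$$

The integrand is nonnegative, and vanishes only when $\alpha_\kappa=\beta_\kappa$.

Now consider a windowed reference. By Lemma 1, the difference is $e_\pi-e_\rho$, where

$$e_\pi=\sum_\kappa\lambda_\kappa E\Big[\kappa u\log\frac{\kappa u}{\kappa v}\Big]$$

and $e_\rho$ is defined likewise. Let $u^N,v^N$ agree with $u,v$ on a box of side $N$ and vanish outside it.

For each shape, $D_\pi(u^N\|v^N)$ has $N^d-O(N^{d-1})$ terms whose window lies inside the box. Each has expectation $E[\kappa u\log(\kappa u/\kappa v)]$. The other $O(N^{d-1})$ terms are uniformly bounded, because $u$, $u/v$ and $v/u$ are bounded. Hence $N^{-d}E[D_\pi(u^N\|v^N)]\to e_\pi$, and similarly for $\rho$. The less noisy inequality holds for every realization, so $e_\pi\ge e_\rho$.

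Finally, (1) with $u=p(x)$ and $v=p(y)$ says $G(x,y)\ge0$. □

Incentives can fail to be strict when the windows average away the variation of the field. With a global reference we can say exactly when this is possible. Write $\hat\kappa(\xi)=\sum_a\kappa(a)e^{i\xi\cdot a}$ for $\xi\in[0,2\pi)^d$.

**Proposition 1.** *Consider a balanced peer rule and a global reference.*

1. *Suppose the functions $\hat\kappa$ of its shapes have no common zero. Then (1) is strict unless $u(0)/\bar u=v(0)/\bar v$ almost surely. Hence honesty is the unique best response in every stochastically relevant field.*
2. *If they have a common zero, there is a stochastically relevant field in which every report scores $0$.*

**Proof.** The function $f=u/\bar u-v/\bar v$ is stationary and bounded. By the Herglotz theorem, there is a measure $\nu$ of total mass $E[f(0)^2]$ such that $E[(\kappa f)^2]=\int|\hat\kappa|^2d\nu$ for every $\kappa$. If (2) vanishes, then $\kappa f=0$ almost surely for every shape in use. Without a common zero, this forces $\nu=0$.

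Now let $\xi$ be a common zero. It is nonzero, since $\hat\kappa(0)=1$. Take

$$p_t(x)=\frac{1+h_x\cos(\xi\cdot t+\phi)}{n},$$

where $\phi$ is a uniform phase and the $h_x\in(-1,1)$ are distinct and sum to zero. This field is stochastically relevant, while every local histogram and the global histogram are uniform. □

For a cube of side $m$, the transform vanishes exactly when some $e^{i\xi_j}$ is an $m$-th root of unity other than $1$. Among cubes with pairwise coprime sides, each coordinate can do this for at most one cube. So $d+1$ such cubes have no common zero. In a city, the center can pick at random among three randomly shifted grids, with sides $m$, $m+1$ and $m+2$ for any odd $m$.

### 5.2 Heuristic Reporting and Misreporting

When the other sensors adopt a common strategy, they replace the frequency of each report by another intensity. Inequality (1) says that this cannot help.

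**Theorem 2.** *In the Balanced Peer Truth Serum, the following hold in every field.*

1. *If the other sensors use a common strategy $\theta$, no strategy gives a sensor a higher expected payoff than it gets when everyone is honest.*
2. *A common heuristic strategy pays $0$. A sensor that reports heuristically among honest sensors expects at most $0$.*
3. *In the setting of Proposition 1(1), and if the field is stochastically relevant, every common strategy other than a permutation of the levels pays strictly less than honesty. In particular, honesty has a positive expected payoff.*

**Proof.** Let $v_y=\sum_x\theta(y|x)p(x)$ if the report $y$ is used under $\theta$, and let $v_y=1$ otherwise. In both cases $y$ scores $L(v_y)$. By (1), a sensor that uses $\theta'$ expects

$$\sum_{x,y}\theta'(y|x)\,E[p_0(x)L(v_y)]\ \le\ \sum_xE[p_0(x)L(p(x))],\tag{3}$$

and the right side is the honest payoff.

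If $\theta$ is heuristic, each $v_y$ is constant and scores $0$. A report $y$ made without measuring, among honest sensors, has expected score $E[L(p(y))]$. This is at most $E[L(1)]=0$, by (1) with $u=1$.

For the last claim, take $\theta'=\theta$. If $\theta$ is not a permutation, some report $y$ is used after two different measurements $x$ and $x'$. By stochastic relevance, $v_y/\bar v_y$ cannot equal both $p(x)/q(x)$ and $p(x')/q(x')$ almost surely. Proposition 1 then makes (3) strict. Comparing with a heuristic strategy shows that the honest payoff is positive. □

### 5.3 Necessity

We start with an example of what goes wrong with a fixed window $k$ and a global reference. Let $Z$ be a bounded stationary process whose spatial average is almost surely zero. Let

$$p_t(x)=\frac{1+\varepsilon h_xZ_t}{n},\qquad\text{where }\sum_xh_x=0 .$$

A sensor that measures $x$ and reports $y$ expects

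$$E\big[(1+\varepsilon h_xZ_0)\log(1+\varepsilon h_y\,kZ)\big]=\varepsilon^2\Big(h_xh_yC-\tfrac12h_y^2V\Big)+O(\varepsilon^3),$$

where $C=E[Z_0\,kZ]$ and $V=E[(kZ)^2]$. For small $\varepsilon$, it prefers the level whose $h_y$ is closest to $(C/V)h_x$. If the center of the window is more correlated with the window's average than a typical member is, then $C>V$ and the sensor is pushed to exaggerate.

For instance, let $k$ be uniform on the $25$ closest sites, which form a $5\times5$ square. Let $Z$ have covariance $2^{-|a_1|-|a_2|}$ at lag $a$. A product of two independent symmetric $\pm1$ Markov chains, one for each coordinate, has this covariance. Then $C=(1/2)^2$ and $V=(89/200)^2$, so $C/V\approx1.262$. With seven levels $h_x=-3,\dots,3$, a sensor that measures $2$ strictly prefers to report $3$.

To treat all rules, we use fields in which two levels are almost interchangeable. Honesty must then be optimal to first order, and this determines the rule. The next lemma isolates that step. Put $m=\pi-\rho$, a signed measure on windows, with $m=\pi$ for a global reference. Let $T=(\mathbb Z/N\mathbb Z)^d$, and regard functions on $T$ as periodic functions on sites.

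**Lemma 3.** *Let $N$ be sufficiently large. Suppose that*

$$\sum_{t\in T}U(t)\sum_km(k)\frac{kF(t)}{kU(t)}=0\tag{4}$$

*for every $U$ of mean $1$ that is sufficiently close to the constant $1$, and every $F$ of mean $0$. Then $\pi$ is balanced, and so is $\rho$ in the windowed case.*

**Proof.** The coefficient of $F(c)$ in (4) is

$$H(c)=\sum_km(k)\sum_a k(a)\frac{U(c-a)}{kU(c-a)} .$$

By assumption, $H$ is constant on $T$. Also $\sum_cU(c)H(c)=\big(\sum_km(k)\big)\sum_cU(c)$. Hence $H(0)=\sum_km(k)$.

Write $k=\kappa_b$ and substitute $c=a+b$. The last identity becomes

$$\sum_\kappa\ \sum_{c:\,\kappa(c)>0}\kappa(c)\,\frac{\sum_bm(\kappa_b)\,U(b-c)}{\sum_b\kappa(b)\,U(b-c)}=\sum_km(k).\tag{5}$$

Both sides are unchanged when $U$ is rescaled, so (5) holds on an open set of vectors $U$. For large $N$, distinct sites occurring in (5) are distinct modulo $N$. Thus (5) is an identity of rational functions in independent variables $U(t)$.

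Different pairs $(\kappa,c)$ give different linear forms in the denominators, because they correspond to different windows. The coefficients of each form sum to $1$, so no two forms are proportional. Clear the denominators. Each denominator then divides its own numerator times the product of the other denominators. Linear forms are prime, so it divides its own numerator.

Consequently, for each shape, $m(\kappa_b)$ is proportional to $\kappa(b)$ as a function of $b$. No shape belongs to both rules, so each rule is balanced. □

**Theorem 3.** *Let $n\ge3$.*

1. *With a global reference, the logarithmic PTS is incentive compatible if and only if $\pi$ is balanced.*
2. *With a windowed reference that has no shape in common with $\pi$, it is incentive compatible if and only if $\pi$ and $\rho$ are balanced and $\pi$ is less noisy than $\rho$.*

**Proof.** Sufficiency is Theorem 1. For necessity, fix a fully supported distribution $q$ and levels $x\ne y$. Take $U,F$ as in Lemma 3, and let $\Theta$ be uniform on $T$. Define

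$$p_t(x)=q(x)\,U(t+\Theta),\qquad p_t(y)=q(y)\,(U+\tau F)(t+\Theta),\tag{6}$$

and divide the remaining probability among the other levels in proportion to $q$. Since $n\ge3$, this is a field when $U$ is close to $1$ and $|\tau|$ is small. Its global histogram is $q$. For either kind of reference,

$$G(x,y)=\frac{q(x)}{N^d}\sum_{t\in T}U(t)\sum_km(k)\log\frac{kU(t)}{kU(t)+\tau\,kF(t)}.\tag{7}$$

This vanishes at $\tau=0$ and is nonnegative for both signs of $\tau$. Its derivative at $0$ therefore vanishes, which is (4). By Lemma 3, the rules are balanced.

It remains to compare the two rules in the windowed case. Let $u,v\ge0$ have the same finite support. Extend them periodically to $U,V$, with a period $N$ so large that no translate of a window meets two copies of the support. For $\eta\in(0,1)$ and a small fixed $c>0$, set

$$p_t(x)=c\,(U(t+\Theta)+\eta),\qquad p_t(y)=c\,(V(t+\Theta)+\eta),$$

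and divide the rest equally among the other levels. By Lemma 1, as $\eta\to0$,

$$G(x,y)\ \longrightarrow\ cN^{-d}\big(D_\pi(u\|v)-D_\rho(u\|v)\big).$$

Since $G(x,y)\ge0$, the rule $\pi$ is less noisy than $\rho$. □

The violations in this proof are strict and occur in periodic fields. They survive small perturbations, so the theorem is unchanged if only stochastically relevant fields are allowed.

Theorem 3 has two practical consequences. First, a fixed public grid with cells larger than one site fails, since a sensor that knows its place in its cell faces a fixed window. Second, a bounded reference window must contain the sensor's own site. Removing the sensor's neighborhood from the reference set, as in [17], is harmless for a global reference but breaks incentive compatibility for a bounded one.

### 5.4 Other Scores

One might hope to keep nearest neighbors and replace the logarithm. This is not possible. Any truthful score must agree with the logarithmic one to first order wherever two reports are equally surprising, and first order is all that Lemma 3 uses.

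**Theorem 4.** *Let $n\ge3$. Suppose a report $y$ is paid $S(y,\mathbf x_{local},q)$, where $S$ is continuous on fully supported histograms. If this mechanism is incentive compatible under a peer rule that is not balanced, then $S$ does not depend on the report.*

**Proof.** Fix $q$ and $x\ne y$. For $r$ in the open simplex, put

$$\Delta(r)=S(x,r,q)-S(y,r,q),\qquad\alpha(r)=\frac{r(x)}{q(x)},\qquad\beta(r)=\frac{r(y)}{q(y)} .$$

Let $\nu$ be a finitely supported distribution on the open simplex with mean $q$. Cut the lattice into stripes of width $M$ with a uniformly random offset, and give the stripes independent values drawn from $\nu$. This is a field with global histogram $q$. With probability $1-O(1/M)$, the sensor and its window lie in one stripe. Letting $M\to\infty$ in $G(x,y)\ge0$ and $G(y,x)\ge0$ gives

$$E_\nu[\alpha\Delta]\ge0,\qquad E_\nu[\beta\Delta]\le0 .$$

The point mass at $q$ shows that $\Delta(q)=0$. The convex envelope of $\alpha\Delta$ therefore equals $0$ at the interior point $q$, and so has a supporting affine function there. The same applies to $-\beta\Delta$. We obtain affine functions $\ell_1,\ell_2$, vanishing at $q$, such that

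$$\ell_1/\alpha\ \le\ \Delta\ \le\ \ell_2/\beta .$$

Expanding $\beta\ell_1\le\alpha\ell_2$ to first order at $q$ gives $\ell_1=\ell_2=:\ell$. Then $(\alpha-\beta)\ell\ge0$. Both factors are affine and vanish at $q$, and the first is not identically zero. Hence $\ell=c(\alpha-\beta)$ for some $c\ge0$, that is,

$$c\,(1-\beta/\alpha)\ \le\ \Delta\ \le\ c\,(\alpha/\beta-1).$$

The quantity $c\log(\alpha/\beta)$ lies between the same bounds. Therefore

$$|\Delta-c\log(\alpha/\beta)|\le c\,\frac{(\alpha-\beta)^2}{\alpha\beta}.$$

In the field (6) we have $\alpha=kU$ and $\beta=kU+\tau kF$. So the value of $G(x,y)$ for the score $S$ is $c$ times (7), plus $O(\tau^2)$. If $c>0$, incentive compatibility yields (4), and the rule is balanced by Lemma 3. Hence $c=0$ and $\Delta\equiv0$, for every choice of $q,x,y$. □

## 6. WINDOW SHAPES

With a global reference, any shape can be used once it is balanced. A bounded reference, which compares a street with its district rather than with the whole region, is much more restrictive. We first let each rule have a single shape, uniform on finite sets $P$ for the peers and $R$ for the reference. We write $f(W)=\sum_{a\in W}f(a)$.

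**Lemma 4.** *If the balanced rule on $P$ is less noisy than the balanced rule on $R$, there are integers $\mu_t$ such that*

$$\mathbf 1_R=\sum_{t:\,P+t\subseteq R}\mu_t\mathbf 1_{P+t},\qquad\sum_t\mu_t^2\le\frac{|R|^2}{|P|^2}.$$

**Proof.** Let $f$ be supported on $R$. Take a finite set containing every translate of $P$ or $R$ that meets $R$. Let $u=1$ on $R$ and $u=M$ on the rest of this set. Apply Lemma 2 and let $M\to\infty$. Only windows contained in $R$ contribute in the limit, so

$$\frac{f(R)^2}{|R|^2}\le\sum_{t:\,P+t\subseteq R}\frac{f(P+t)^2}{|P|^2}.$$

Thus $f(R)$ is a linear functional of the vector $(f(P+t))_t$, of Euclidean norm at most $|R|/|P|$. Its representing vector $\mu$ satisfies both claims, except possibly integrality.

Suppose $t$ is lexicographically first with $\mu_t\notin\mathbb Z$, and let $a$ be the first point of $P$. Every other translate containing $t+a$ has an index before $t$. Evaluating the identity at $t+a$ shows that $\mu_t$ is an integer, a contradiction. □

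**Proposition 2.** *Let $n\ge3$, and let $P$ and $R$ be boxes with different side vectors $(a_j)$ and $(b_j)$. The logarithmic PTS is incentive compatible if and only if both rules are balanced and $a_j$ divides $b_j$ for every $j$.*

**Proof.** Under divisibility, $R$ is tiled by translates of $P$, so Theorem 1 applies. Conversely, use Theorem 3 and Lemma 4. If $a_j>1$, the function $t\mapsto\exp(2\pi i\,t_j/a_j)$ sums to zero on every translate of $P$. It therefore sums to zero on $R$, which means that $a_j$ divides $b_j$. □

For example, $5\times5$ peer windows can be used with $100\times100$ reference windows, but not with $101\times101$ ones.

Discs or hexagons might seem more natural than boxes. However, the integrality in Lemma 4 bounds the number of translates independently of the resolution, and this rules them out.

**Theorem 5.** *Let $n\ge3$, and let $A,B\subset\mathbb R^2$ be compact convex sets with nonempty interiors and different areas. Suppose that, for infinitely many $N$, the logarithmic PTS is incentive compatible for some rules whose only shapes are uniform on $P_N=NA\cap\mathbb Z^2$ and $R_N=NB\cap\mathbb Z^2$, respectively. Then $A$ and $B$ are parallelograms, and $B$ is tiled by translates of $A$.*

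**Proof.** The ratio $|R_N|/|P_N|$ tends to the ratio of the areas, so the two shapes differ for large $N$. Theorem 3 and Lemma 4 give representations of $\mathbf 1_{R_N}$ with a bounded number of terms and bounded integer coefficients. The rescaled shifts $t/N$ are also bounded, since $P_N+t\subseteq R_N$.

Pass to a subsequence on which the coefficients are constant and the rescaled shifts converge. After merging equal limits and dropping zero terms,

$$\mathbf 1_B=\sum_{z\in\mathcal Z}\mu_z\mathbf 1_{A+z}\quad\text{almost everywhere}.\tag{8}$$

Here $\mathcal Z$ is finite, $\mu_z\neq0$ and $A+z\subseteq B$. Since the areas differ, $|\mathcal Z|\ge2$.

*Step 1: the boundary of $A$ contains a segment.* Suppose not. In each direction, the chord length of $A$ is then strictly concave, so it takes each value at most twice. Hence the boundaries of two distinct translates of $A$ share at most two points. The right side of (8) therefore jumps across the boundary of $A+z$ at all but finitely many of its points. So this boundary lies in the boundary of $B$, which gives $A+z=B$, a contradiction.

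*Step 2: the translates lie in rows.* Rotate the plane so that the top of $A$ is a horizontal segment. Translate $A$ and $B$ so that they occupy the heights $[0,w]$ and $[0,H]$. Denote their horizontal sections by $A_h$ and $B_h$. Let $\mu^g$ be the measure on the line with an atom $\mu_z$ at $s$ for each $z=(s,g)\in\mathcal Z$. Call $g$ *occupied* if $\mu^g\ne0$. Occupied heights lie in $[0,H-w]$.

As a map into $L^1(\mathbb R)$, the function $h\mapsto\mathbf 1_{A_h}$ is continuous except for jumps at $0$ and $w$. The sections of $B$ have no jump at a height $h\in(0,H)$. Comparing jumps in (8) gives

$$\mu^h*\mathbf 1_{A_0}=\mu^{h-w}*\mathbf 1_{A_w}\qquad(0<h<H).$$

The interval $A_w$ has positive length, so convolution with it annihilates no nonzero finitely supported measure. Thus, if $g$ is occupied and $g+w<H$, then $g+w$ is occupied. Iterating, every occupied height differs from $H$ by a multiple of $w$. The translates cover $B$, so $H=Kw$ for an integer $K$, and the occupied heights are $0,w,\dots,(K-1)w$.

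*Step 3: the sections of $A$ have constant length.* For each row $j$ and almost every $h\in(0,w)$, equation (8) reads

$$\mu^{jw}*\mathbf 1_{A_h}=\mathbf 1_{B_{jw+h}} .$$

Differentiating along the line gives $\mu^{jw}*(\delta_0-\delta_{|A_h|})=\delta_a-\delta_b$ for some $a<b$. The only finitely supported solution is a progression of unit atoms with spacing $|A_h|$. If $m_j$ is the number of these atoms, then $|B_{jw+h}|=m_j|A_h|$.

If some $m_j\ge2$, then $|A_h|$ equals the spacing of a fixed measure, and so is constant. Otherwise $K\ge2$, and the concave function $\phi(h)=|B_h|$ satisfies $\phi(h)=\phi(h+w)=|A_h|$ on $(0,w)$. For $0<h<h'<w$, concavity gives $\phi(h')\ge\phi(h)$ and $\phi(h+w)\ge\phi(h')$. Again $|A_h|$ is constant.

The left endpoint of $A_h$ is convex in $h$, the right endpoint is concave, and their difference is constant. Both are therefore affine, and $A$ is a parallelogram. The length $|B_h|$ is continuous and constant on each row, so $B$ is a parallelogram too. All coefficients in (8) equal $1$, so (8) is a tiling. □

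These results might suggest that truthfulness always requires the reference window to be obtainable from the peer window by further randomization, as it is for nested grids. In channel terms, $\rho$ would be a *degraded* version of $\pi$. Our last result shows that this requirement is strictly stronger than the one in Theorem 3.

**Proposition 3.** *On $\mathbb Z$, let $\pi$ be the balanced rule that uses two adjacent sites with probability $\gamma$ and a single site otherwise. Let $\rho$ be the balanced rule on three adjacent sites, with all weights uniform. Then $\pi$ is less noisy than $\rho$ if and only if $\gamma\le8/9$. However, $\rho$ can be a degraded version of $\pi$ only if $\gamma\le2/3$.*

**Proof.** Write $f=ug$, and let $\mathrm{var}(W)=\min_c\sum_{a\in W}u(a)(g(a)-c)^2$. A uniform shape $W$ contributes

$$\sum_a u(a)g(a)^2-\frac1{|W|}\sum_t\mathrm{var}(W+t)$$

to $Q$, before weighting by its probability. The condition of Lemma 2 is therefore

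$$\frac\gamma2\sum_{\text{pairs}}\mathrm{var}\ \le\ \frac13\sum_{\text{triples}}\mathrm{var}.\tag{9}$$

A pair with weights $a,b$, whose values of $g$ differ by $\delta$, has $\mathrm{var}=ab\delta^2/(a+b)$. Splitting the middle weight of a triple in half bounds its variance below by the sum of two pair variances. From its two triples, a pair thus receives

$$ab\delta^2\Big(\frac1{2a+b}+\frac1{a+2b}\Big)\ \ge\ \frac43\cdot\frac{ab\delta^2}{a+b}.$$

So (9) holds for $\gamma\le8/9$. Conversely, take $u=1$ on a long interval and $g(t)=(-1)^t$. Interior pairs have variance $2$ and interior triples have variance $8/3$, so (9) forces $\gamma\le8/9$.

Now suppose the output of $\rho$ is simulated from the output of $\pi$. A pair can be sent only to one of the two triples containing it. Let $s_W$ be the sum, over the two pairs inside a triple $W$, of the probability that the pair is sent to $W$. When the input is the middle site of $W$, we need $(\gamma/2)s_W\le1/3$. The average of $s_W$ over a long run of triples tends to $1$, so $\gamma\le2/3$. □

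## 7. CONCLUSION

We have determined which spatial selection rules make the logarithmic PTS incentive compatible in all stationary fields, for three or more levels and in the limit of many sensors. With a global reference, a sensor must be a typical member of its peer group. Placing it at the center of the group can reward exaggeration, and no other continuous score of the same histograms restores truthfulness unless it ignores the report. The remedy is to shift a grid at random after the reports are in. With a bounded reference, the two rules must also be ordered as channels, which sharply restricts their shapes.

Several questions remain. Our positive results hold for binary measurements, but the proof of necessity uses a third level, and we do not characterize the binary case. We have not treated sampling noise, irregular sensor layouts, or windows chosen from the reports. Finally, we do not know whether a single uniform peer shape can be less noisy than a single uniform reference shape without tiling it.

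## REFERENCES

[1] A. Aznag, R. Bowers, R. Cummings, J. Hartline, M. vonAllmen, and B. Waggoner. Sample complexity of peer prediction. arXiv:2608.16838, 2026.

[2] C. A. Berenstein and B. A. Taylor. The "three squares" theorem for continuous functions. *Archive for Rational Mechanics and Analysis*, 63, 1977.

[3] Y. Chen, S. Feng, and F.-Y. Yu. Carrot and stick: Eliciting comparison data and beyond. arXiv:2410.23243, 2024.

[4] A. Dasgupta and A. Ghosh. Crowdsourced judgement elicitation with endogenous proficiency. In *WWW*, 2013.

[5] B. Faltings, J. J. Li, and R. Jurca. Incentive mechanisms for community sensing. *IEEE Transactions on Computers*, 63:115–128, 2014.

[6] X. A. Gao, J. R. Wright, and K. Leyton-Brown. Incentivizing evaluation with peer prediction and limited access to ground truth. *Artificial Intelligence*, 275, 2019.

[7] N. Goel and B. Faltings. Personalized peer truth serum for eliciting multi-attribute personal data. In *UAI*, 2019.

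[8] H. Groemer. Über translative Zerlegungen konvexer Körper. *Archiv der Mathematik*, 19, 1968.

[9] R. Hore and R. F. Barber. Conformal prediction with local weights: Randomization enables robust guarantees. *Journal of the Royal Statistical Society, Series B*, 2025.

[10] Y. Kong. Dominantly truthful multi-task peer prediction with a constant number of tasks. In *SODA*, 2020.

[11] Y. Kong and G. Schoenebeck. An information theoretic framework for designing information elicitation mechanisms that reward truth-telling. *ACM Transactions on Economics and Computation*, 7(1), 2019.

[12] J. Körner and K. Marton. Comparison of two noisy channels. In *Topics in Information Theory*. North-Holland, 1977.

[13] G. Last and H. Thorisson. Invariant transports of stationary random measures and mass-stationarity. *Annals of Probability*, 37(2):790–813, 2009.

[14] A. Makur and Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory*, 64(8), 2018.

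[15] N. Miller, P. Resnick, and R. Zeckhauser. Eliciting informative feedback: The peer-prediction method. *Management Science*, 51:1359–1373, 2005.

[16] D. Prelec. A Bayesian truth serum for subjective data. *Science*, 306(5695):462–466, 2004.

[17] G. Radanovic and B. Faltings. Incentive schemes for participatory sensing. In *AAMAS*, 2015.

[18] G. Radanovic, B. Faltings, and R. Jurca. Incentives for effort in crowdsourcing using the peer truth serum. *ACM Transactions on Intelligent Systems and Technology*, 7(4), 2016.

[19] A. Richardson and B. Faltings. Peer neighborhood mechanisms: A framework for mechanism generalization. arXiv:2312.12303, 2023.

[20] V. Shnayder, A. Agarwal, R. Frongillo, and D. C. Parkes. Informed truthfulness in multi-task peer prediction. In *EC*, 2016.
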